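# Subspace matching with outliers: The rank difference bounds the search exponent for inliers in general position

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace matching asks for the correspondences between a model in $\mathbb R^r$ and its image under an unknown affine camera onto $\mathbb R^k$. Marques, Stošić and Costeira showed that the cost is governed by $r-k$ when every point has a partner. They left open whether low complexity can be kept in the presence of outliers. We prove that it can, for fixed dimensions and exact data. Given two clouds of at most $N$ points, a randomized algorithm lists every camera that matches a fixed fraction of $N$ model points in general position, using $O(N^{r-k+1+\varepsilon})$ expected arithmetic operations. All other points, on both sides, may be adversarial, and no correspondence is given. The time is nearly linear for $r=k$ and nearly quadratic for 3D-2D matching, whereas randomized alignment takes about $N^{r+1}$. Under a stronger genericity condition, satisfied by randomly perturbed shapes, the method tolerates inverse-polynomial noise. Under that condition it also finds a calibrated perspective pose from exact data among $O(N^{5/3+\varepsilon})$ hypotheses.

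## 1. Introduction

An image of a known object rarely contains exactly the points of the model. Some are hidden, some are missed by the detector, and others belong to the background. A recognition algorithm has to choose which points to use while also finding the correspondences and the camera.

Marques, Stošić and Costeira [14] studied the case without outliers. They showed that, for generic data, $r-k+1$ known correspondences make a linear program over doubly stochastic matrices exact. The number of correspondences to guess thus depends on the *difference* between the ranks of model and image. Their closing problem is to handle outliers while keeping the complexity low.

The standard way to handle outliers is to guess enough correspondences to determine the camera. This takes $r+1$ guesses, so the exponent of $N$ grows with the rank even when $r=k$.

We show that the exponent $r-k+1+\varepsilon$ is achievable with any fixed fraction of inliers. The result is for fixed $r$ and $k$ and exact data. Its only geometric assumption is that few inliers lie on any one hyperplane. No distribution is assumed, and the camera may be arbitrarily ill-conditioned.

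The proof has two parts. First, we cut each cloud by algebraic hypersurfaces, and show that the true matches of *every* camera gather in few pairs of cells. This is insufficient when the camera collapses a variety containing the inliers onto one of smaller dimension. In that case we show that a single correspondence, together with two tangent spaces, reduces the problem to one with a smaller rank difference.

### 1.1. Related Work

Without outliers, planar affine matching was studied in [9], and [14] treats arbitrary ranks. Moments of the two clouds are used for pose estimation in [4]. For Gaussian clouds there are polynomial-time algorithms in growing dimension, based on lattice reduction [10] or tree counts [16]. Those guarantees depend on the random model.

For arbitrary outliers, the classical methods are RANSAC [7], alignment [11] and geometric hashing [13]. With a fixed inlier fraction, the model tuple can be sampled rather than enumerated (see [12]), which leaves $N^{r+1}$ image tuples. For $r=k$, Aronov and Cardinal [2] find an affine copy of a $p$-point pattern in about $N^{\lceil p/2\rceil}$ time. A spanning pattern carries affine information only if $p\ge r+2$, so this exponent also grows with $r$. Rigid 3D matching with large overlap is studied in [5]. Nearest neighbors give a fast algorithm for random planar clouds under similarities [19], but affine maps do not preserve nearest neighbors.

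Our tools come from incidence geometry. Solymosi and Tardos [18] bounded the number of Möbius maps that match many points, and Elekes [6] studied such counting questions for other groups. The idea that many nearby tuples must have nearby images comes from that line of work, which concerns invertible maps. Polynomial partitions are due to Guth and Katz [8]. Agarwal, Matoušek and Sharir [1] construct them by random interpolation, and our Lemma 2 is a variant of their construction. We also borrow the use of constant degrees from [17], and the partition of a variety through a projection from [15].

In sum, the worst-case guarantees we know for affine matching with a constant fraction of outliers have exponents that grow linearly with $r$. Our contribution is an algorithm whose exponent depends only on $r-k$.

## 2. Problem formulation

The model $\mathbf S$ is a list of points $s_i\in\mathbb R^r$, and the image $\mathbf W$ is a list of points $w_j\in\mathbb R^k$, with $r\ge k\ge1$. Each list has at most $N$ entries, and repetitions are allowed. Arithmetic operations and comparisons on real numbers have unit cost.

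An *affine camera* is a surjective affine map $A:\mathbb R^r\to\mathbb R^k$. A *projective camera* is a map $A(x)=L(x)/\lambda(x)$ given by a $(k+1)\times(r+1)$ matrix of full rank, defined where $\lambda(x)\neq0$. Affine cameras have $\lambda=1$. In both cases the differential of $A$ is surjective, and every fiber lies in a hyperplane.

**Definition.** A set $I$ of model indices is an *$(\alpha,\beta)$-support* of $A$ if

1. $|I|\ge\alpha N$;
2. each $i\in I$ has an image index $\pi(i)$ with $w_{\pi(i)}=A(s_i)$;
3. no affine hyperplane contains $s_i$ for more than $\beta$ indices $i\in I$.

The pairs $(i,\pi(i))$, $i\in I$, are the *true matches*. Inliers in general position have $\beta=r$. We seek all cameras that have a support. Given one of them, its correspondences are obtained by sorting.

The direct extension of the relaxation in [14] does not solve this problem. Let $\mathbf P\ge0$ be rectangular, with row sums $1$ and column sums at most $1$. Suppose that all $n$ model points are visible under $A$, and let $A'$ be any other affine camera. Add $k+1$ clutter points whose convex hull contains all the points

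$$A(s_i)+n\,\big(A'(s_i)-A(s_i)\big).$$

Row $i$ can then put weight $1-1/n$ on its true match and weight $1/n$ on the clutter, so that row $i$ of $\mathbf{PW}$ equals $A'(s_i)$. Rows where $A$ and $A'$ agree can be left integral. Thus $k+1$ outliers can make any prescribed camera feasible, as long as it agrees with the known correspondences.

## 3. A low-complexity solution for matching with outliers

### 3.1. Assumptions and main result

We begin with 3D-2D matching. The general statement is Theorem 1 in the appendix.

**Proposition 1.** *Fix $\alpha,\varepsilon>0$, and let $r=3$, $k=2$ and $\alpha N>12$. In expected time $O(N^{2+\varepsilon})$ one can compute a list of affine cameras such that, with probability at least $1-1/N$:*

- *the list contains every affine camera that sends at least $\alpha N$ model points, no four of them coplanar, onto image points;*
- *every listed camera sends at least $0.99\,\alpha N$ model points onto image points.*

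The intuition is as follows. Cut the model by a surface of degree $\Delta$ into about $\Delta^3$ cells of $K$ points each, where $K$ is a large constant. Independently, cut the image by a curve of degree $\Delta$. This gives about $N^{2/3}$ cells of about $N^{1/3}$ points each.

Whatever the camera is, the curve back-projects to a surface of degree at most $\Delta$. The two surfaces together have degree at most $2\Delta$, so they form only $O(\Delta^3)=O(N/K)$ regions. A typical true match therefore shares both of its cells with $\Omega(\alpha K)$ others. It suffices to take a random model cell and compare it with the quadruples inside each image cell. There are about $N^{2/3}N^{4/3}=N^2$ of these. In general the count is

$$N^{k/r}\,\big(N^{1-k/r}\big)^{r+1}=N^{r-k+1}.$$

This argument ignores points on the cuts, and general position does not exclude them. For example, the inliers may lie on a cylinder over a curve, viewed along its axis. Cutting the cylinder and its image with equal degrees leaves $\sqrt N$ points per image cell, and the cost becomes $N^{1+r/2}$.

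In this example, however, the camera sends each tangent plane of the cylinder into a tangent line of the image curve. After guessing one correspondence, we can divide the model space by the plane and the image space by the line. The guess costs a factor $N$ and lowers the rank difference by one. The appendix shows that these two mechanisms cover all cases.

Some restriction on hyperplanes is necessary for listing the cameras. For $r=k$, let both clouds be $\{0,e_1,\dots,e_{r-1}\}\times\{1,\dots,2n\}$, where the $e_i$ are the unit vectors of $\mathbb R^{r-1}$. An affine map can slide each of these $r$ lines by its own integer in $[1,n]$. This gives $n^r=\Omega(N^r)$ cameras, each matching at least half of the points.

### 3.2. Approximate solutions under noise

Noise can move a point across a cut. To control this, we require that few inliers lie close to any hypersurface of a certain constant degree. A small random perturbation gives any shape this property.

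**Proposition 2.** *Fix $\alpha,\varepsilon>0$ and let $N$ be large. Perturb each point of an arbitrary 3D shape independently and uniformly in a ball of radius $\tau$, where the union of the balls has diameter at most $1$. There is a constant $c_0>0$ such that, with probability at least $1-1/N$, the resulting model has the following property for every 2D image.*

*Suppose that an affine camera $A$, with least singular value $\gamma$, brings $\alpha N$ model points within $\sigma\le c_0\gamma\tau/N$ of image points. Given $\sigma$ and $\tau$, one can compute a list of affine maps in expected time $O(N^{2+\varepsilon})$. With probability at least $1/2$, one of them is within $O(\sigma N/\tau)$ of $A$ at every model point, and each of them brings $0.99\,\alpha N$ model points within $O(\sigma N/\tau)$ of image points.*

This follows from Corollary 1 and Lemma 6, which hold for all ranks.

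## 4. Examples

Table 1 gives the number of hypotheses for exact data and a fixed inlier fraction, omitting factors $N^\varepsilon$. Each hypothesis is checked in polylogarithmic time by sampling.

| Problem | Randomized alignment | This paper | Assumption on the inliers |
|---|---|---|---|
| 2D-2D affine | $N^3$ | $N$ | no three collinear |
| 2D-2D homography | $N^4$ | $N$ | no three collinear |
| 3D-3D affine | $N^4$ | $N$ | no four coplanar |
| 3D-2D affine | $N^4$ | $N^2$ | no four coplanar |
| $\mathbb R^r\to\mathbb R^k$ affine | $N^{r+1}$ | $N^{r-k+1}$ | general position |
| 3D-2D calibrated perspective | $N^3$ | $N^{5/3}$ | generic (Corollary 2) |

Table 1. Asymptotic bounds. No experiments are reported.

## 5. Conclusions and future work

For fixed dimensions, exact data and inliers in general position, any fixed fraction of outliers can be handled with an exponent that depends only on the rank difference. For $r=k$ the exponent is optimal up to $\varepsilon$. We do not know whether it is optimal for $r>k$.

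Two limitations remain. Our constants grow very quickly with $r$ and $1/\varepsilon$, whereas the linear program of [14] has size polynomial in $r$. Also, the noise and perspective results need more than general position.

## 6. Appendix

Fix $r\ge k\ge1$ and $0<\varepsilon\le1$. Unless otherwise indicated, constants depend only on these. Assume $0<\alpha\le1$, $\beta\ge1$ and $\alpha N>(r+1)\beta$. Put

$$\kappa=\beta/\alpha,\qquad \theta=k/r,\qquad \delta=\varepsilon/(r+2)^2 .$$

**Theorem 1.** *There is a randomized algorithm that, given $\mathbf S,\mathbf W,\alpha,\beta$, runs in expected time*

$$O\big(\kappa^{c}\,N^{r-k+1+\varepsilon}\big),$$

*where $c$ depends only on $r$. With probability at least $1-1/N$, its output contains every affine camera with an $(\alpha,\beta)$-support, and contains only cameras that send at least $0.99\,\alpha N$ model points onto image points. For $r=k$, the same holds for projective cameras.*

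The proof occupies Sections 6.1–6.3. It uses the following published result.

**Barone–Basu theorem** ([3, Theorem 1.1], for one polynomial). *Let $Z\subset\mathbb R^d$ be a real variety of real dimension $e$, defined by polynomials of degree at most $B$. If $\deg P\le\Delta$ and $\Delta\ge1$, then $Z\cap\{P\ne0\}$ has at most $C(d,B)\Delta^e$ connected components.*

### 6.1. Cutting one cloud

A sign vector is *strict* if it has no zero entry. The *total degree* of a family of polynomials is the sum of their degrees.

**Lemma 1.** *Let $g_1,\dots,g_a$ be polynomials on $\mathbb R^d$ of degree at most $B$. Let $Z$ be the set of their common zeros at which their gradients are independent. A family of total degree at most $\Delta$, where $\Delta\ge1$, takes at most $C(d,B)\Delta^{d-a}$ strict sign vectors on $Z$. If $a=d$, then $|Z|\le C(d,B)$.*

*Proof.* Let $\Gamma$ be the Gram determinant of the gradients. Then $Z$ is homeomorphic to the variety

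$$\{(x,z)\in\mathbb R^{d+1}:\ g_1(x)=\dots=g_a(x)=0,\ z\,\Gamma(x)=1\},$$

which is empty or has dimension $d-a$. Apply the Barone–Basu theorem with $P$ the product of the family. The sign vector is constant on each component. For the last claim take $P=z$. ∎

**Lemma 2.** *Fix $e\ge1$ and $T\ge2$. For any list of $n$ points in $\mathbb R^e$, one can compute in expected time $O_{e,T}(n)$ a family of $O(\log T)$ nonzero polynomials, of total degree at most $C(e)T^{1/e}\log T$, such that each strict sign vector is taken by at most $n/T$ of the points.*

*Proof.* Let $\Delta$ be the least integer with $h=\binom{\Delta+e}{e}\ge6T$. If $n\le h$, use one nonzero polynomial of degree at most $\Delta+1$ that vanishes at all the points.

Assume $n>h$. Let $v_i\in\mathbb R^h$ list the monomials of degree at most $\Delta$ at point $i$, so that linear forms on $\mathbb R^h$ represent polynomials. Suppose first that any $h$ of the $v_i$ are independent. Choose a uniformly random set $E$ of $h-1$ indices, and put $p_E(v)=\det\big((v_l)_{l\in E},v\big)$.

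Let $G$ be a set of $g>n/T$ indices. Let $g_+$ and $g_-$ count its members where $p_E$ is positive and negative. We claim that

$$\mathbb E\,[g_+^2+g_-^2]\le\tfrac34g^2. \tag{1}$$

Count the triples $(E,i,j)$ in which $i,j\in G$ are distinct and $p_E(v_i)p_E(v_j)>0$. Group them by $F=E\cup\{i,j\}$, which has $h+1$ elements. There is a relation $\sum_{l\in F}c_lv_l=0$ with all $c_l\ne0$. Applying $p_E$ to it shows that $c_ic_j<0$. Hence $F$ accounts for at most $|F\cap G|^2/2$ triples. Also,

$$\sum_F|F\cap G|^2=g(g-1)\binom{n-2}{h-1}+g\binom{n-1}{h}\le\binom n{h-1}\Big(g^2+\frac{gn}h\Big).$$

The left side of (1) is therefore at most $g+g^2/2+gn/(2h)$. Since $1<n/h<g/6$, this proves (1).

Now draw $\lceil\log_{4/3}(2T^2)\rceil$ such polynomials independently. Consider the sum of the squared sizes of the strict sign classes with more than $n/T$ members. By (1), each draw multiplies its expectation by at most $3/4$. The final expectation is at most $n^2/(2T^2)$, so with probability at least $1/2$ no such class remains. Repeat until this happens.

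For arbitrary $v_i$, consider $v_i+\eta(1,i,\dots,i^{h-1})$. By the Vandermonde determinant, any $h$ of these vectors are independent for all small $\eta>0$. The coefficient vector of $p_E$ is now a nonzero polynomial in $\eta$. Use its lowest-order nonzero coefficient $p_E^0$, which is computable in constant time. Whenever $p_E^0(v_i)\ne0$, its sign agrees with the perturbed sign for small $\eta$. Every strict class is thus contained in a perturbed strict class, and the bound persists. ∎

We keep track of points on the cuts as follows. A *patch* of dimension $e$ in $\mathbb R^d$ is a set

$$V=\Big\{x:\ g_a(x)=0,\ \ \frac{\partial g_a}{\partial x_{j_a}}(x)\ne0\quad(1\le a\le d-e)\Big\},$$

where the indices $j_a$ are distinct and $g_a$ does not involve $x_{j_1},\dots,x_{j_{a-1}}$. The other $e$ coordinates are *free*. The whole space is a patch with no equations. At every point of $V$, the Jacobian of the $g_a$ has a nonsingular triangular minor. So Lemma 1 applies to $V$, and the kernel of the Jacobian is its tangent space.

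To *split* a list of points on $V$ with parameter $T$, where $e\ge1$, apply Lemma 2 to their free coordinates.

- Points with the same strict sign vector form a *main class*. Its patch is $V$.
- At any other point $x$, some polynomial $p$ of the family vanishes. Since $p\ne0$, there are a partial derivative $g$ of $p$, possibly of order zero, and a free coordinate $j$ such that $g(x)=0$ and $\partial g/\partial x_j(x)\ne0$. Choose the first such pair $(g,j)$ in a fixed order. Points with the same pair form a *boundary class*. Its patch is obtained by appending $(g,j)$, and has dimension $e-1$.

For fixed $T$, a split takes expected linear time and produces a bounded number of classes.

### 6.2. Cutting both clouds

We define a random tree. It uses constants $T_0,\dots,T_{r+k}$ and a threshold $K$, all chosen below. In this subsection assume $1\le K<N$.

A node consists of a set $X$ of model indices whose points lie on a patch $V$ of dimension $e$, a set $Y$ of image indices whose points lie on a patch $U$ of dimension $f$, and two numbers $J,M\ge1$. Its *level* is $\ell=(r-e)+(k-f)$. The root has all the indices, the whole spaces, and $J=M=1$.

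A node is a leaf if $e=0$, $f=0$ or $JM\ge N/K$. Otherwise put $T=T_\ell$ and distinguish two cases.

- **Joint node** ($f\ge e$ or $f=k$). Split $X$ with parameter $T$ and $Y$ with parameter $T^\theta$. Each pair of classes is a child. It is a *main child* if both classes are main, and then $J$ is multiplied by $T$.
- **One-sided node** ($f<e$ and $f<k$). Split only $X$, with parameter $T$. Each class, paired with $Y$, is a child. It is a *main child* if the class is main, and then $M$ is multiplied by $T$.

All other children are *boundary children*. They keep $J$ and $M$, and have a higher level. With $T_*=\max_\ell T_\ell$, every node satisfies

$$|X|\le\frac N{JM},\qquad |Y|\le\frac N{J^\theta},\qquad JM\le\frac{T_*N}K. \tag{2}$$

The children partition $X\times Y$. Each pair $(i,j)$ therefore follows one path to a leaf, and this path has length $O(\log N)$.

Let $(i,j)$ be a true match of a projective camera $A$, lying in a one-sided node. Let $Q$ be the Jacobian of the equations of $V$ at $s_i$, and $R$ that of $U$ at $w_j$. The match is *tangent* at this node if

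$$dA_{s_i}(\ker Q)\subseteq\ker R. \tag{3}$$

For $r=k$ this never happens, because $dA$ is invertible and $e>f$.

**Lemma 3.** *The constants can be chosen with $T_\ell^\delta\ge2$ so that the following hold at every node of level $\ell$, for every projective camera and support. Write $T=T_\ell$.*

*(a) At a joint node, $Y$ has at most $\frac12T^{\theta+\delta}$ main classes.*

*(b) At a joint node, at most $\frac12T^{1+\delta}$ main children contain a true match.*

*(c) At a one-sided node, at most $\frac12T^{1-1/r+\delta}$ main children contain a true match that is not tangent at the node.*

*Proof.* Choose the $T_\ell$ in increasing order of $\ell$. The equations of the patches at level $\ell$ come from splits at lower levels, so their degrees are bounded in terms of $T_0,\dots,T_{\ell-1}$. The constants $C$ below may depend on these numbers, but not on $T$ or the camera. For a polynomial $q$ on $\mathbb R^k$, put $q^A=\lambda^{\deg q}\,(q\circ A)$. This is a polynomial of degree at most $\deg q$.

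(a) Lemma 1 gives at most $C(T^{\theta/f}\log T)^f$ classes.

(b) Let $p_a$ and $q_b$ be the polynomials of the two splits. If a true match $(i,\pi(i))$ lies in a main child, that child is determined by the strict signs of the $p_a$, the $q_b^A$ and $\lambda$ at $s_i\in V$. At a joint node $\theta e\le f$, so this family has total degree at most

$$C\,(T^{1/e}+T^{\theta/f})\log T\le 2C\,T^{1/e}\log T.$$

By Lemma 1 it has at most $CT(\log T)^r$ strict sign vectors on $V$.

(c) If (3) fails, some equation $u$ of $U$ has $d(u\circ A)\neq0$ on $\ker Q$ at $s_i$. Then $u^A(s_i)=0$, and the gradient of $u^A$ at $s_i$ is independent of the gradients of the equations of $V$. Apply Lemma 1 to those equations together with $u^A$. There are at most $k$ choices of $u$, so the matches in question occupy at most

$$C(T^{1/e}\log T)^{e-1}\le CT^{1-1/r}(\log T)^r$$

main classes.

In all three cases, a sufficiently large $T$ gives the stated bound. ∎

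**Lemma 4.** *Give positive weights to the nodes of a subtree containing the root. Suppose that the root has weight $1$, that boundary children have the weight of their parent, and that the main children of each node have together at most half its weight. Then the total weight is at most a constant $C_1$.*

*Proof.* Let $\Sigma_\ell$ be the total weight at level $\ell$, and let the constant $b$ bound the number of children of a node. A node and its descendants of the same level weigh together at most twice that node. Hence $\Sigma_0\le2$ and $\Sigma_\ell\le2b(\Sigma_0+\dots+\Sigma_{\ell-1})$. There are at most $r+k+1$ levels. ∎

By Lemma 1, a patch of dimension zero has a bounded number of points. Every point of $\mathbb R^r$ and every fiber of $A$ lies in a hyperplane. So there is a constant $C_3\ge r+1$ such that a leaf with $e=0$ or $f=0$ contains at most $C_3\beta$ true matches. None of these constants depends on $K$. Set

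$$C_2=C_1T_*^2,\qquad K=4C_2C_3\,\kappa N^\delta,\qquad M_0=(4C_2N^\delta/\alpha)^r.$$

Call a leaf *small* if $JM\ge N/K$ and $M\le M_0$. By (2), a small leaf satisfies

$$|X|\le K,\qquad |Y|\le N^{1-\theta}(KM_0)^\theta. \tag{4}$$

**Lemma 5.** *Let $I$ be an $(\alpha,\beta)$-support of a projective camera. For every outcome of the splits, at least $\alpha N/2$ true matches have one of the following properties:*

*(T) the match is tangent at some one-sided node on its path;*

*(L) its path ends in a small leaf containing more than $(r+1)\beta$ true matches.*

*Proof.* Let $\mathcal T$ be the subtree of nodes containing a true match without property (T). If it is empty, we are done. Give its nodes the weights

$$\omega=M^{1/r}(JM)^{-1-\delta}.$$

By Lemma 3(b,c), Lemma 4 applies, so $\sum_{\mathcal T}\omega\le C_1$. By (2), every weight is at least $(T_*N/K)^{-1-\delta}$. Therefore

$$|\mathcal T|\le C_2N^{1+\delta}/K. \tag{5}$$

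The leaves of $\mathcal T$ with at most $C_3\beta$ true matches thus contain at most $\alpha N/4$ true matches altogether.

A node contains at most $|X|\le N/(JM)$ true matches. The number in leaves of $\mathcal T$ with $M>M_0$ is therefore at most

$$\sum_{M>M_0}N\,\omega\,(JM)^\delta M^{-1/r}\le C_2N^{1+\delta}M_0^{-1/r}=\alpha N/4.$$

Every remaining match without property (T) ends in a leaf with $M\le M_0$ and more than $C_3\beta$ true matches. Such a leaf has $e,f>0$. It must then have $JM\ge N/K$, so it is small. ∎

### 6.3. Proof of Theorem 1

We first construct a procedure CANDIDATES with the stated expected running time, which outputs each fixed supported affine camera with probability at least $1/2$. The construction is by induction on $r$, for all $k$ and $\varepsilon$.

**The procedure.** If $K\ge N$, fit a map to every choice of $r+1$ affinely independent model points and $r+1$ image points, and output the surjective ones. This costs $O(K^{2r+2})$, which is within the bound. It finds every supported camera, because a support affinely spans $\mathbb R^r$.

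Otherwise, perform the following round $\lceil8/\alpha\rceil$ times independently.

1. Choose a uniformly random model index $i_0$. Build the nodes of the tree with $i_0\in X$.
2. In each small leaf so built, fit a map to every choice of $r+1$ affinely independent points of $X$ and $r+1$ points of $Y$. Output the surjective ones.
3. For each one-sided node so built with $r-e\ge k-f$, and each $j_0\in Y$, let $Q$ and $R$ be the Jacobians at $s_{i_0}$ and $w_{j_0}$. Call CANDIDATES, with $\varepsilon/2$, on the *entire* projected lists $(Qs_i)$ and $(Rw_j)$. Lift each returned camera $A'$ as follows.

To *lift* $A'$, define

$$H(i)=\{j:\ Rw_j=A'(Qs_i)\}.$$

After the points $Rw_j$ have been sorted, any $H(i)$ can be located by binary search. Draw $r+1$ independent uniform model indices. If their points are affinely independent and all their sets $H(i)$ have size at most $2\kappa$, fit a map to every choice of partners from these sets and output the surjective ones. Make $\lceil(4/\alpha)^{r+1}\rceil$ such trials.

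**Correctness.** Fix $A$ and a support $I$. We may regard the whole tree as drawn before $i_0$. By Lemma 5, with probability at least $\alpha/2$ we have $i_0\in I$ and its match satisfies (L) or (T).

In case (L), the inliers of the leaf do not lie in a hyperplane. Step 2 therefore outputs $A$.

In case (T), consider a node where the match is tangent, and take $j_0=\pi(i_0)$. By (3), the map $RA$ is constant on the fibers of $Q$. Hence

$$RA=A'Q$$

for an affine map $A':\mathbb R^{r-e}\to\mathbb R^{k-f}$. This map is surjective because $R$ and $A$ are. In particular $r-e\ge k-f\ge1$, so step 3 makes the corresponding call.

Under the surjection $Q$, the preimage of a hyperplane is a hyperplane. So $I$ is an $(\alpha,\beta)$-support of $A'$ for the projected lists. By induction, the call returns $A'$ with probability at least $1/2$.

Each fiber of $RA$ lies in a hyperplane, so $\sum_{i\in I}|H(i)|\le\beta N$. At least $\alpha N/2$ indices $i\in I$ therefore have $|H(i)|\le2\kappa$, and each of them has $\pi(i)\in H(i)$. Since $N>K\ge4\kappa$, we have $\beta<\alpha N/4$. Thus each of the $r+1$ draws in a trial has conditional probability at least $\alpha/4$ of being such an index, with its point outside the affine hull of the earlier ones. When all the draws succeed, $A$ is fitted. The lift consequently outputs $A$ with probability at least $1/2$.

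One round succeeds with probability at least $\alpha/8$, and the procedure succeeds with probability at least $1/2$.

**Running time.** For step 1, give the nodes with $i_0\in X$ the weights $\omega=J^{-\theta-\delta}M^{-\delta}$. Lemma 4 applies. At joint nodes this follows from Lemma 3(a). A one-sided node has at most one main child containing $i_0$, and $T_\ell^{-\delta}\le1/2$. By (2),

$$|X|+|Y|\le2N/J^\theta=2N\omega\,(JM)^\delta .$$

Summing over the nodes shows that step 1 takes expected time $O(N^{1+\delta})$.

The leaves with $i_0\in X$ have disjoint sets $Y$. By (4), the number of fits in step 2 is at most

$$\sum|X|^{r+1}|Y|^{r+1}\le K^{r+1}\cdot N\cdot N^{r-k}(KM_0)^k=O\big((\kappa N^\delta)^{(r+1)^2}N^{r-k+1}\big).$$

In step 3, each pair $(i_0,j_0)$ lies in $O(\log N)$ nodes, so there are $O(N\log N)$ calls. Each call has a smaller model dimension, and its rank difference is

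$$(r-e)-(k-f)\le r-k-1.$$

There are no calls when $r=k$, which starts the induction. Otherwise each call, including the sorting, has expected time and output size $O(\kappa^{c'}N^{r-k+\varepsilon/2})$, where $c'$ depends only on $r$. Each lift costs $O(\kappa^{2r+2}\log N)$. Multiplying these bounds, and then by the number of rounds, gives $O(\kappa^cN^{r-k+1+\varepsilon})$.

**Amplification and verification.** The number of supported cameras is at most twice the expected output size. This is polynomial in $N$, since $\kappa<N$. Hence $O(\log N)$ independent runs find all of them with probability at least $1-1/(2N)$.

Test each output camera on $C\alpha^{-1}\log N$ random model points, using binary search in the sorted image. Keep it if its estimated number of matched points is at least $0.995\,\alpha N$. By Chernoff's bound, the probability of rejecting a count of at least $\alpha N$, or accepting one below $0.99\,\alpha N$, is at most $N^{-C'}$. The constant $C'$ can be made arbitrarily large by increasing $C$. The expected number of tests is polynomial, so all are correct with probability at least $1-1/(2N)$. Starting with a smaller $\varepsilon$ absorbs the logarithms.

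**Projective cameras with $r=k$.** Property (T) cannot occur, so Lemma 5 gives property (L). More than $(r+1)\beta$ inliers always include a projective frame: choose $r+1$ affinely independent ones, and another outside the $r+1$ facet hyperplanes of their simplex. The images of a frame determine the camera. We therefore use $r+2$ pairs, both in step 2 and when $K\ge N$. The cost per round is $O((\kappa N^\delta)^{(r+2)^2}N)$, and the rest of the proof is unchanged. ∎

### 6.4. Noise and perspective

Let $\rho\ge0$ and $D\ge1$. A *$(D,\rho)$-generic support* of a projective camera $A$ is a set $I$ of at least $\alpha N$ model indices such that

- for each $i\in I$, we have $w_{\pi(i)}=A(s_i')$ for some $s_i'$ with $\|s_i'-s_i\|\le\rho$;
- the zero set of any nonzero polynomial of degree at most $D$ is within distance $\rho$ of $s_i$ for at most $\beta$ indices $i\in I$.

We again call the pairs $(i,\pi(i))$ true matches.

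**Theorem 2.** *There are a constant $D$ and a randomized algorithm with expected time $O(N^{1+\delta}/\alpha)$ that outputs blocks $X\times Y$ satisfying*

$$|X|\le K,\qquad |Y|\le KN^{1-k/r},\qquad \sum|Y|=O(N/\alpha),$$

*where $K=O(\kappa N^\delta)$. For each projective camera with a $(D,\rho)$-generic support, with probability at least $3/4$ some block contains more than $(r+1)\beta$ true matches.*

*Proof.* If $K\ge N$, output the root. Otherwise perform step 1 independently $\lceil2/\alpha\rceil$ times, and output the leaves of level $0$. All internal nodes of level $0$ are joint, so these leaves have $M=1$. The size and time bounds follow from (2) and Section 6.3.

At an internal node of level $0$, put

$$P=\lambda\prod_ap_a\prod_bq_b^A .$$

This polynomial is nonzero, because $A$ is an open map. Its degree is bounded by a constant, which we take as $D$.

Follow the true matches down the tree, discarding a match at a node if $s_i$ is within $\rho$ of $\{P=0\}$. At most $\beta$ matches are discarded per node. For any other match, $P$ has no zero on the segment from $s_i$ to $s_i'$. That match enters a main child, determined by the signs of the factors of $P$ at $s_i$. The count in Lemma 3(b) therefore applies to the surviving matches.

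Lemma 4, with weights $J^{-1-\delta}$, now gives the bound (5) for the nodes reached. The matches that are discarded, or that end in a leaf with at most $(r+1)\beta$ true matches, number at most

$$C_3\beta\cdot C_2N^{1+\delta}/K=\alpha N/4.$$

Each choice of $i_0$ thus succeeds with probability at least $3\alpha/4$. All choices fail with probability at most $\exp(-3/2)<1/4$. ∎

For $t\le r+1$, the number of $t$-tuples of pairs lying in a common block is

$$\sum|X|^t|Y|^t=O\big(\kappa^{2t}N^{1+(t-1)(1-k/r)+\varepsilon}\big). \tag{6}$$

**Corollary 1.** *Let the model have diameter at most $1$, and let $0<\rho\le1$. Let $A$ be an affine camera whose linear part has least singular value $\gamma$. Suppose that $\|w_{\pi(i)}-A(s_i)\|\le\sigma\le\gamma\rho$ on a set $I$ of at least $\alpha N$ indices, and that $I$ satisfies the second condition of a $(D,\rho)$-generic support.*

*Given $\eta=(r+2)\sigma/\rho$, one can compute a list of affine maps in expected time $O(\kappa^cN^{r-k+1+\varepsilon})$. With probability at least $1/2$, one of them is within $\eta$ of $A$ at every model point, and each of them brings at least $0.99\,\alpha N$ model points within $\eta$ of image points in the maximum norm.*

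*Proof.* Applying the pseudoinverse of the linear part to the residuals gives points $s_i'$ within $\sigma/\gamma\le\rho$ of $s_i$, with $A(s_i')=w_{\pi(i)}$. So Theorem 2 applies. Fit a map to every $(r+1)$-tuple counted in (6) whose model points are affinely independent.

In a successful block, take a simplex of maximum volume among the inliers. Its barycentric coordinates have absolute value at most $1$ at all inliers of the block. Every hyperplane is farther than $\rho$ from one of these inliers, so each coordinate has gradient of norm at most $1/\rho$. Each coordinate vanishes at a vertex, and hence has absolute value at most $1/\rho$ on the whole model. The map fitted to the true matches of this simplex is therefore within $(r+1)\sigma/\rho$ of $A$ at every model point. Its residuals on $I$ are at most $\eta$.

Finally, verify the maps by sampling, as in Section 6.3. Replace binary search by an orthogonal range query, which takes polylogarithmic time in a range tree. ∎

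**Corollary 2.** *Let $r=3$ and $k=2$. Suppose that a calibrated perspective camera has a $(D,0)$-generic support. In expected time $O(\kappa^6N^{5/3+\varepsilon})$, counting each three-point pose computation as one step, one can produce a list that contains its pose with probability at least $3/4$.*

*Proof.* Use (6) with $t=3$. Solve for the pose whenever the three model points are not collinear and the three viewing rays are not coplanar.

Each such triple gives boundedly many poses. Indeed, its depths satisfy three equations $d_a^2+d_b^2-2d_ad_b\cos\phi_{ab}=\text{const}$, where the $\phi_{ab}$ are the angles between the rays [7]. A complex solution at infinity would force $\pm\phi_{12}\pm\phi_{23}\pm\phi_{31}$ to be a multiple of a full turn, which makes the rays coplanar. There are thus at most eight solutions by Bézout's theorem, and each determines at most one pose.

A successful block contains four non-coplanar inliers. The camera center is off at least one face plane of their tetrahedron, and that face yields the true pose. ∎

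For almost every model, the genericity condition with $\rho=0$ holds with $\beta=\binom{D+r}{r}$, because the monomial vectors of any $\binom{D+r}{r}$ of its points are independent. The last lemma gives a quantitative version.

**Lemma 6.** *Let the $s_i$ be independent, each uniform in a ball of radius $\tau$ with an arbitrary center. There are constants $c_0,C>0$ such that, with probability at least $1-1/N$, no zero set of a nonzero polynomial of degree at most $D$ is within $\rho=c_0\tau/N$ of more than $C\log N$ of the points.*

*Proof.* Call the $\rho$-neighborhood of such a zero set a *tube*. By Wongkew's theorem [20], for $\rho\le\tau$ a tube meets a ball of radius $\tau$ in volume at most $C(r,D)\rho\tau^{r-1}$. For small $c_0$, an independent copy $(\tilde s_i)$ of the model therefore avoids any fixed tube with probability at least $1/2$.

The probability that some tube contains more than $\beta$ of the $s_i$ is thus at most twice the probability that some tube does so while containing none of the $\tilde s_i$. Condition on the unordered pairs $\{s_i,\tilde s_i\}$. Tubes form a semialgebraic family of bounded complexity, so they cut out only $N^{O(1)}$ subsets of these points. For each subset, the random ordering within the pairs produces the event with probability at most $2^{-\beta}$. Taking $\beta=C\log N$ completes the proof. ∎
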